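\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rwst}{\mathcal{R}_{\mathrm{wst}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\alb}{\boldsymbol{\alpha}}
\newcommand{\thb}{\boldsymbol{\theta}}
\newcommand{\nmin}{n_{\min}}
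\newcommand{\inp}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On a short proof that the VS-loss withstands spurious correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Behnia, Wang and Thrampoulidis proved that gradient descent on a suitably
tuned vector-scaling (VS) loss has small worst-group error on an
overparameterized Gaussian mixture with spurious features, however
imbalanced the groups are. This paper gives a short, self-contained proof
of their theorem. We expand the iterates in the training examples and
compare every coefficient with one scalar sequence. The mean value theorem
writes each new deviation from that sequence as a convex combination of
two quantities already known to be small, and this identity is the entire
optimization analysis. It uses no loss-ratio bound, descent lemma or
implicit-bias theorem. The resulting bound holds at every iteration and
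for every step size, and it has the sharp dependence on the size of the
minority.
\end{abstract}

\section{Introduction}

A classifier that fits its training set perfectly can be accurate on
average and still fail on a rare group, in particular one on which a
usually helpful feature points to the wrong label \cite{sagawa}. Giving
that group a larger weight in the loss does little once the data are
separable \cite{byrd,sagawa}. The \emph{vector-scaling} (VS) loss of Kini
et al.\ \cite{kini} therefore also multiplies the logits by
group-dependent factors, which enlarges the margins of the minority.

Behnia, Wang and Thrampoulidis \cite{BWT} gave a finite-sample guarantee
for this method. Their main theorem concerns a $d$-dimensional Gaussian
mixture with total signal energy $R_+$. It bounds the limiting worst-group
error of gradient descent (GD) by the Gaussian tail $Q(cR_+/\sqrt d)$,
uniformly over the imbalance. The hard part is to show that the few
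minority examples contribute as much to the classifier as the many
majority ones. Existing techniques do this either by controlling ratios of
loss derivatives throughout training, or by first proving convergence to a
max-margin classifier. \emph{Can one read it off the GD recursion
directly?}

\vspace{1pt}
\noindent\textbf{Contributions.}~We prove \cite[Thm.~1]{BWT} in full from
two textbook tail bounds and the mean value theorem. If the examples were
orthogonal and of equal length, their normalized coefficients in the GD
iterate would all equal one number $s_t$. We show with a single identity,
Eq.~\eqref{eq:identity}, that the actual coefficients stay within $s_t/4$
of $s_t$. Hence every iterate is, up to bounded distortion of the weights,
a multiple of the sum of the two group averages, and its error takes two
displays to estimate. The same proof gives more than the original
statement: it covers all step sizes and all iterates, and it gains a
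factor $\sqrt{\nmin}$ inside $Q$, where $\nmin$ is the size of the smaller
group.

\vspace{1pt}
\noindent\textbf{Related work.}~The proof in \cite{BWT} adapts the
loss-ratio method of Chatterji and Long \cite{CL}. A second approach
starts from the implicit bias of GD \cite{soudry,kini} and then studies
the limit, through its optimality conditions \cite{frei,LMgeneral} or a
closed form \cite{LM}. Several of our ingredients come from this
literature. Frei et al.\ \cite{frei} derive generalization from the fact
that the classifier is a nearly uniform average of nearly orthogonal
examples. Kou, Chen and Gu \cite{kou}, following \cite{cao}, track the
coefficients of the examples along GD and show that they stay balanced.
The $\sqrt{\nmin}$ improvement was found by Lai and Muthukumar \cite{LM}
under a stronger signal assumption. Bounding a recursion by writing it as
a convex combination is the familiar discrete maximum principle. What is
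new here, to our knowledge, is the comparison in Lemma~\ref{lem:key} and
the resulting proof. Section~\ref{sec:related} compares the arguments in
detail.

\section{Setup and background}

We work in the setting of \cite{BWT}. The training set consists of $n$
i.i.d.\ triples $(\x_i,a_i,y_i)$, with features $\x_i\in\R^d$, attribute
$a_i\in\{\pm1\}$ and label $y_i\in\{\pm1\}$. Example $i$ belongs to the
group $b_i:=y_ia_i$. We write $n_\pm$ for the group sizes,
$\nmin:=\min\{n_+,n_-\}$ and $\z_i:=y_i\x_i$.

The exponential VS-loss of a linear classifier $\w$ has hyperparameters
$\omega_\pm>0$, $\Delta_\pm>0$, $\iota_\pm\in\R$ and equals
\[
\Lc_n(\w):=\sum_{i\in[n]}\omega_{b_i}
e^{-\Delta_{b_i}\inp{\w}{\z_i}+\iota_{b_i}}.
\]
It is minimized by GD with step size $\eta>0$:
\begin{align}\label{eq:GD}
\w^0=0,\qquad \w^{t+1}=\w^t-\eta\nabla\Lc_n(\w^t).
\end{align}
On a fresh sample, the \emph{worst-group error} of $\w$ is
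\[
\Rwst(\w):=\max_{b\in\{\pm1\}}\Pro\{y\inp{\w}{\x}<0\mid ya=b\}.
\]
We set $\Rwst^\infty:=\Rwst(\bar\w^\infty)$, where
$\bar\w^\infty:=\lim_{t\to\infty}\w^t/\|\w^t\|_2$. In \cite{BWT} the
existence of this limit is taken as part of the setup. For completeness,
we prove it as well (Proposition~\ref{prop:limit}).

\subsection{A Gaussian mixture model}\label{sec:GMM}

The pair $(y,a)$ has an arbitrary distribution, and
\[
\x\mid(y,a)\sim\Nn\big([\,y\mub_c\,;\,a\mub_s\,],\Id\big),
\]
where $\mub_c$ and $\mub_s$ are the core and the spurious mean. With
$\nub_\pm:=[\mub_c\,;\pm\mub_s]$, this says that
\[
\z_i=\nub_{b_i}+\q_i,
\]
where the $\q_i$ are i.i.d.\ $\Nn(0,\Id)$ and independent of the labels and
attributes. Put $R_\pm:=\|\mub_c\|_2^2\pm\|\mub_s\|_2^2$, so that
$\|\nub_\pm\|_2^2=R_+$ and $\inp{\nub_+}{\nub_-}=R_-$. Given $(y,a)$ with
$ya=b$, the test margin $y\inp{\w}{\x}$ has law
$\Nn(\inp{\w}{\nub_b},\|\w\|_2^2)$. Thus, for $\w\ne0$,
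\begin{align}\label{eq:risk}
\Rwst(\w)=Q\Big(\min_{b\in\{\pm1\}}\frac{\inp{\w}{\nub_b}}{\|\w\|_2}\Big),
\end{align}
where $Q$ is the standard Gaussian tail function.

\section{Results}

\subsection{Worst-group error of the VS-loss}

\begin{assumption}[Data model]\label{ass:model}
Training and test samples follow the mixture of Section~\ref{sec:GMM},
with $R_-\ge0$.
\end{assumption}

\begin{assumption}[Problem regime]\label{ass:dim}
We have $n\ge2$, $\delta\in(0,1)$ and, for some $C\ge C_0:=2^{18}$,
\begin{gather*}
\|\mub_c\|_2^2\ge C\log(n/\delta),\\
d\ge CR_+n,\qquad d\ge Cn^2\log(n/\delta).
\end{gather*}
\end{assumption}

These are conditions (B)--(D) of \cite[Assumption~2]{BWT}. Its remaining
condition, $n\ge C\log(1/\delta)$, is not needed. We have not optimized
the constants.

\begin{theorem}[VS-loss]\label{thm:main}
Under Assumptions~\ref{ass:model} and~\ref{ass:dim}, the following holds
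with probability at least $1-\delta$ over the training set. If the
hyperparameters satisfy
\begin{align}\label{eq:tuning}
\frac{n_\pm}{2n}\le\Delta_\pm\le\frac{2n_\pm}{n}
\quad\text{and}\quad
\frac{\omega_+e^{\iota_+}}{\omega_-e^{\iota_-}}
=\frac{\Delta_-^2}{\Delta_+^2},
\end{align}
then, for every step size $\eta>0$ and every $t\ge1$,
\begin{align}\label{eq:main}
\Rwst(\w^t)\le Q\Big(\frac{R_+}{16}\sqrt{\frac{\nmin}{d}}\Big).
\end{align}
The same bound holds for $\Rwst^\infty$. In particular,
\begin{align}\label{eq:original}
\Rwst^\infty\le Q\big(cR_+/\sqrt d\big),\qquad c=1/16.
\end{align}
\end{theorem}

Theorem~1 of \cite{BWT} is \eqref{eq:original} for sufficiently small
$\eta$. Since $\Delta_\pm>0$, the tuning \eqref{eq:tuning} presupposes
$n_\pm\ge1$, so $n\ge2$ is no extra restriction. The imbalance is
otherwise arbitrary.

\subsection{Proof sketch}\label{sec:sketch}

The proof has one probabilistic and one deterministic lemma. We state them
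here and give complete proofs in the Appendix. The first is the usual
near-orthogonality of high-dimensional samples.

\begin{lemma}[Good event]\label{lem:good}
Under Assumptions~\ref{ass:model} and~\ref{ass:dim}, with probability at
least $1-\delta$, for all $i,j\in[n]$ and $b\in\{\pm1\}$,
\begin{align}\label{eq:good}
|\inp{\q_i}{\nub_b}|\le\frac{R_+}{40},\qquad
|\inp{\z_i}{\z_j}-d\,1_{i=j}|\le\frac{d}{40n}.
\end{align}
\end{lemma}

Next we choose coordinates in which the imbalance disappears. The second
condition in \eqref{eq:tuning} says that
\[
h:=\eta\,d\,\Delta_b^2\,\omega_be^{\iota_b}
\]
does not depend on $b$. Let $m_i^t:=\Delta_{b_i}\inp{\w^t}{\z_i}$ be the
scaled margins. Then \eqref{eq:GD} reads
\begin{gather}
\w^t=\frac1d\sum_{i\in[n]}\frac{\alpha_i^t}{\Delta_{b_i}}\,\z_i,
\label{eq:expansion}\\
\alb^0=0,\quad \alpha_i^{t+1}=\alpha_i^t+he^{-m_i^t},\quad
\mb^t=\A\alb^t,\label{eq:rec}
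\end{gather}
where $A_{ij}:=\Delta_{b_i}\inp{\z_i}{\z_j}/(\Delta_{b_j}d)$. The first
condition in \eqref{eq:tuning} gives
\begin{align}\label{eq:mass}
\Delta_b\le2,\qquad \frac n2\le\frac{n_b}{\Delta_b}\le2n,\qquad
\sum_{j\in[n]}\frac1{\Delta_{b_j}}\le4n.
\end{align}
So, on the good event,
$\sum_j|A_{ij}-1_{i=j}|\le 2\cdot4n/(40n)=1/5$ for each $i$. That is,
\begin{align}\label{eq:near}
\|\A\vb-\vb\|_\infty\le\tfrac15\|\vb\|_\infty
\quad\text{for all }\vb\in\R^n.
\end{align}

If $\A$ were the identity, every $\alpha_i^t$ would equal the increasing
sequence
\[
s_0=0,\qquad s_{t+1}=s_t+he^{-s_t}.
\]
The second lemma says that this remains approximately true.

\begin{lemma}[Scalar comparison]\label{lem:key}
Let $h>0$, and let $\A$ be any matrix satisfying \eqref{eq:near}. For all
$t\ge1$ and $i\in[n]$, the solution of \eqref{eq:rec} satisfies
\begin{align}\label{eq:key}
|\alpha_i^t-s_t|\le s_t/4
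\quad\text{and}\quad
|\alpha_i^t-m_i^t|\le s_t/4.
\end{align}
\end{lemma}

The reason is that $\alpha_i^{t+1}-s_{t+1}$ is a convex combination of the
two differences in \eqref{eq:key}. By \eqref{eq:mass} and \eqref{eq:key},
the two groups carry comparable total weight in \eqref{eq:expansion}.
Substituting \eqref{eq:expansion} into \eqref{eq:risk} then gives
Theorem~\ref{thm:main}. The factor $s_t$ cancels, so its growth never has
to be estimated.

\subsection{The role of the hyperparameters}

\noindent\textbf{$\Delta$ equalizes the groups.}~Group $b$ enters
\eqref{eq:expansion} with total weight of order $s_tn_b/(d\Delta_b)$.
Taking $\Delta_b$ proportional to $n_b$ makes this independent of $b$.

\vspace{5pt}
\noindent\textbf{$\iota,\omega$ equalize the speeds.}~The second condition
in \eqref{eq:tuning} gives all coefficients the same effective step size
$h$. This is why the guarantee starts at $t=1$. For instance, when
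$\Delta_\pm=n_\pm/n$, the first iterate is exactly a positive multiple of
the sum of the two group averages of the $\z_i$.

\subsection{Proliferation of support vectors}

The argument behind Lemma~\ref{lem:key} also shows that the limit defining
$\Rwst^\infty$ exists. This is not used in the proof of \eqref{eq:main}.

\begin{proposition}[Limit direction]\label{prop:limit}
Assume \eqref{eq:tuning} and \eqref{eq:good}. For every $\eta>0$, the
vectors $\w^t/s_t$ converge to a positive combination $\widehat\w$ of the
$\z_i$ with $\Delta_{b_i}\inp{\widehat\w}{\z_i}=1$ for all $i\in[n]$. In
particular, $\bar\w^\infty=\widehat\w/\|\widehat\w\|_2$ exists.
\end{proposition}

Such a vector satisfies the Karush--Kuhn--Tucker (KKT) conditions of the
cost-sensitive support-vector machine (SVM), which minimizes $\|\w\|_2^2$
subject to $\Delta_{b_i}\inp{\w}{\z_i}\ge1$, and it makes every constraint
active. In the present regime we thus recover both the implicit bias
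established in \cite{kini} and the interpolation property established in
\cite{BWT}.

\subsection{Extensions}

\noindent\textbf{Sharpness.}~On the good event, the two-sided estimates
\eqref{eq:key} also give
\begin{align}\label{eq:lower}
\Rwst(\w^t)\ge Q\big(17R_+\sqrt{\nmin/d}\big),\qquad t\ge1.
\end{align}
Hence only the constant in \eqref{eq:main} can be improved. The
calculation follows the proof of Theorem~\ref{thm:main} in the Appendix.

\vspace{5pt}
\noindent\textbf{Logistic loss.}~The bound \eqref{eq:main} also holds for
the logistic VS-loss with $\iota_\pm=0$ and $\omega_\pm=\Delta_\pm^{-2}$,
that is, for
$\sum_i\Delta_{b_i}^{-2}\log(1+e^{-\Delta_{b_i}\inp{\w}{\z_i}})$ with
$\Delta_\pm$ as in \eqref{eq:tuning}. Replace $he^{-u}$ by
$\phi(u):=h/(1+e^u)$ in the recursions for $\alb^t$ and $s_t$. Now
$s_1=h/2$, so the proof of Lemma~\ref{lem:key} only needs
$0\le-\phi'(u)\le1$ for $u\ge h/4$. This is true because
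$-\phi'(u)=h/(4\cosh^2(u/2))$ and $\cosh^2(u/2)\ge1+u^2/4\ge u$.

\section{Further comparisons to related works}\label{sec:related}

\noindent\textbf{Refs.~\cite{BWT,CL}.}~The original proof bounds the ratio
of the loss derivatives of each pair of examples at each step. This is an
induction with two cases, one of which needs a small step size and the
monotonicity of the training loss. The proof also establishes
separability, imports properties of GD from \cite{ji}, runs separate
recursions for the norm and the correlations, and compares the gradient
sums of the two groups. Bounding derivative ratios amounts to keeping the
scaled margins within an \emph{additive} constant of each other. The error
\eqref{eq:risk} is scale invariant, so it is enough to keep the
coefficients within a \emph{multiplicative} constant. This weaker property
propagates by itself, and none of the steps just listed is needed.
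Formula~\eqref{eq:risk} and concentration of the kind in
Lemma~\ref{lem:good} are standard and common to both proofs.

\vspace{5pt}
\noindent\textbf{Refs.~\cite{soudry,frei}.}~One could instead quote
convergence to the cost-sensitive SVM \cite{soudry,kini} and adapt the KKT
argument of \cite{frei} to unequal margins, using \eqref{eq:near}. That
route is brief only because the implicit-bias theorem contains the
analysis of GD. The proof of Lemma~\ref{lem:key} is about as long as the
KKT step alone, and it replaces both. It also removes the step-size
restriction. This is a feature of the present setting: on general
separable data, large steps on the exponential loss can destroy
convergence \cite{wu}.

\vspace{5pt}
\noindent\textbf{Ref.~\cite{LM}.}~Lai and Muthukumar obtain matching upper
and lower bounds for the cost-sensitive minimum-norm interpolator, for
general $\Delta_\pm$. They expand the inverse Gram matrix recursively and
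estimate a family of quadratic forms. They assume
$\|\mub_c\|_2^2\ge Cn\log(n/\delta)$, which is stronger than
Assumption~\ref{ass:dim} by a factor $n$, and they rely on \cite{BWT} to
transfer the result to the VS-loss. For the tuning \eqref{eq:tuning}, our
bounds \eqref{eq:main} and \eqref{eq:lower} give their rate under the
original assumption.

\vspace{5pt}
\noindent\textbf{Ref.~\cite{kou}.}~This analysis of two-layer networks is
the closest in method. For small step sizes, Kou, Chen and Gu first prove
an ``automatic balance'' between the coefficients of different examples.
They then use a scalar recursion like the one for $s_t$ to find the growth
rate. We compare with the scalar recursion from the start, and balance is
a consequence.

\section{Conclusion}

The worst-group guarantee of \cite{BWT} follows from one property of the
tuned VS-loss: its first GD step weights the two groups comparably, and
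later steps preserve this up to a constant factor. We have treated the
main theorem only, and not the lower bound for the logit-adjusted loss or
the label-noise corollary of \cite{BWT}. Like the original proof, ours
uses $d\ge Cn^2\log(n/\delta)$, here solely to obtain \eqref{eq:near}. It
would be interesting to find an equally short argument in lower
dimensions.

\appendix[Proofs]

We use the notation and the relations
\eqref{eq:expansion}--\eqref{eq:near} derived in
Section~\ref{sec:sketch}.

\subsection{Preliminary lemma}

The following tail bounds are the only results that we quote.

\begin{fact}[{\cite[Examples 2.1 and 2.11]{wainwright}}]\label{fact:tails}
If $G\sim\Nn(0,\sigma^2)$ and $\gb\sim\Nn(0,\Id)$, then
\begin{align*}
\Pro\{|G|>u\}&\le2e^{-u^2/(2\sigma^2)}, && u>0,\\
\Pro\big\{\big|\|\gb\|_2^2-d\big|>ud\big\}&\le2e^{-du^2/8}, && 0<u<1.
\end{align*}
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
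Each of the $2n$ variables $\inp{\q_i}{\nub_b}$ is $\Nn(0,R_+)$, so its
absolute value exceeds $R_+/40$ with probability at most $2e^{-R_+/3200}$.
Each of the $n^2$ vectors $\q_i$ and $(\q_i\pm\q_j)/\sqrt2$, $i<j$, is
$\Nn(0,\Id)$, so its squared norm differs from $d$ by more than $d/(80n)$
with probability at most $2e^{-d/(51200n^2)}$. By
Assumption~\ref{ass:dim}, both probabilities are at most $2(\delta/n)^4$.
There are $n^2+2n\le2n^2$ of these events, so their union has probability
at most $4\delta^4/n^2\le\delta$.

Outside the union, the first bound in \eqref{eq:good} holds. Moreover,
$|\inp{\q_i}{\q_j}-d\,1_{i=j}|\le d/(80n)$, where for $i\ne j$ we use
\[
\inp{\q_i}{\q_j}=\frac12\Big\|\frac{\q_i+\q_j}{\sqrt2}\Big\|_2^2
-\frac12\Big\|\frac{\q_i-\q_j}{\sqrt2}\Big\|_2^2.
\]
The other three terms of
$\inp{\z_i}{\z_j}=\inp{\nub_{b_i}+\q_i}{\nub_{b_j}+\q_j}$ have total
absolute value at most $R_++2R_+/40\le2d/(Cn)\le d/(80n)$. This gives the
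second bound.
\end{proof}

\subsection{Key lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
If the first bound in \eqref{eq:key} holds for all $i$, then so does the
second, because \eqref{eq:near} gives
$\|\alb^t-\mb^t\|_\infty\le\frac15\cdot\frac54s_t$. We prove the first by
induction. It holds at $t=1$, where $\alpha_i^1=s_1=h$.

Suppose that \eqref{eq:key} holds at some $t\ge1$, and fix $i$. Both $s_t$
and $m_i^t$ are at least $s_t/2\ge h/2$. By the mean value theorem,
\[
he^{-m_i^t}-he^{-s_t}=\lambda\,(s_t-m_i^t)
\]
for some $0<\lambda\le he^{-h/2}\le2/e<1$. Subtracting the two recursions,
we get
\begin{align}\label{eq:identity}
\alpha_i^{t+1}-s_{t+1}
=(1-\lambda)(\alpha_i^t-s_t)+\lambda(\alpha_i^t-m_i^t).
\end{align}
By \eqref{eq:key}, the right side has absolute value at most
$s_t/4\le s_{t+1}/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event of Lemma~\ref{lem:good}, and fix $t\ge1$ and
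$b\in\{\pm1\}$. Write $s:=s_t>0$. Lemma~\ref{lem:key} gives
$\alpha_i^t\in[\frac34s,\frac54s]$ and $m_i^t\in[\frac12s,\frac32s]$.
Since $R_-\ge0$, the first bound in \eqref{eq:good} gives
$\inp{\z_i}{\nub_b}\ge R_+1_{b_i=b}-R_+/40$. Hence, by
\eqref{eq:expansion} and \eqref{eq:mass},
\begin{align*}
d\inp{\w^t}{\nub_b}
&=\sum_{i\in[n]}\frac{\alpha_i^t}{\Delta_{b_i}}\inp{\z_i}{\nub_b}\\
&\ge\frac{3s}4\cdot\frac n2\cdot R_+-\frac{5s}4\cdot4n\cdot\frac{R_+}{40}
=\frac{snR_+}{4}.
\end{align*}
In particular, $\w^t\ne0$. Taking instead the inner product of
\eqref{eq:expansion} with $\w^t$,
\begin{align*}
d\|\w^t\|_2^2
&=\sum_{i\in[n]}\frac{\alpha_i^tm_i^t}{\Delta_{b_i}^2}\\
&\le\frac{15s^2}{8}\Big(\frac{4n^2}{n_+}+\frac{4n^2}{n_-}\Big)
\le\frac{16s^2n^2}{\nmin}.
\end{align*}
Therefore
$\inp{\w^t}{\nub_b}/\|\w^t\|_2\ge\frac1{16}R_+\sqrt{\nmin/d}$, and
\eqref{eq:risk} gives \eqref{eq:main}. The right side of \eqref{eq:risk}
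is continuous in $\w/\|\w\|_2$, so the bound passes to $\bar\w^\infty$.
Finally, $\nmin\ge1$ gives \eqref{eq:original}.\hfill$\square$

\vspace{5pt}
For the lower bound \eqref{eq:lower}, estimate the same two sums from the
other side:
\[
d\inp{\w^t}{\nub_b}\le\frac{5s}4\cdot4n\cdot\frac{41R_+}{40},\quad
d\|\w^t\|_2^2\ge\frac{3s^2}{8}\cdot\frac{n^2}{4\nmin}.
\]
Then use \eqref{eq:risk} and $\frac{41}8\sqrt{32/3}<17$.

\subsection{Proof of Proposition~\ref{prop:limit}}

As in \cite{soudry}, we subtract a multiple of the expected limit and show
that the residual is bounded. By \eqref{eq:near}, $\A$ is invertible, and
$\thb:=\A^{-1}\mathbf 1$ satisfies
$\|\thb-\mathbf 1\|_\infty\le\|\thb\|_\infty/5$. Thus
$\|\thb\|_\infty\le\frac54$ and $\theta_i\in[\frac34,\frac54]$ for all
$i$.

Put $\rb^t:=\alb^t-s_t\thb$, so that $m_i^t=s_t+(\A\rb^t)_i$. For $t\ge1$,
the mean value theorem gives
\begin{align*}
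r_i^{t+1}&=r_i^t+he^{-m_i^t}-he^{-(s_t-\log\theta_i)}\\
&=(1-\lambda)r_i^t+\lambda\big(r_i^t-(\A\rb^t)_i-\log\theta_i\big).
\end{align*}
Here $0<\lambda\le\max\{he^{-h/2},\frac54he^{-h}\}<1$, because
$m_i^t\ge h/2$ and $s_t\ge h$. Let $K:=\max\{1,\|\rb^1\|_\infty\}$. If
$\|\rb^t\|_\infty\le K$, the last bracket has absolute value at most
$K/5+\log\frac43\le K$. By induction, $\|\rb^t\|_\infty\le K$ for all
$t\ge1$.

Also $s_t\to\infty$, since otherwise this increasing sequence would be
bounded while its increments $he^{-s_t}$ stayed away from zero. Hence
$\alb^t/s_t\to\thb$, and
\[
\frac{\w^t}{s_t}\to\widehat\w
:=\frac1d\sum_{i\in[n]}\frac{\theta_i}{\Delta_{b_i}}\,\z_i.
\]
The scaled margins of $\widehat\w$ are $\A\thb=\mathbf 1$. In particular,
$\widehat\w\ne0$.\hfill$\square$

\end{document}
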